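# Optimistic Initialization Suffices for Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to make Q-learning explore is to start its table at an upper bound and always act greedily. In stochastic environments, existing polynomial guarantees for optimistic Q-learning rely on changing the update, for example by adding a bonus. We show that no change is needed. With a constant step size, greedy Q-learning has regret $\tilde O((SAH^2K^2)^{1/3})$ over $K$ episodes of any MDP with $S$ states, $A$ actions, horizon $H$ and returns in $[0,1]$. With a slowly decreasing step size, only $\tilde O(SAH^7/\epsilon^3)$ episodes of an infinite run are $\epsilon$-suboptimal. We then show that, once $H$ is at least polylogarithmic in $K$ or $1/\epsilon$, no choice of optimistic initial value and step-size sequence improves the rates $K^{2/3}$ and $\epsilon^{-3}$. Thus bonuses improve the rate of Q-learning but are not needed for its efficiency. We also give regret bounds for discounted and goal-directed problems. The analysis extends the potential argument for Real Time Dynamic Programming to updates that are not monotone.

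## 1 Introduction

Q-learning [15] estimates optimal action values from sampled transitions, without a model. It must be paired with a rule for exploration. A textbook choice is *optimistic initialization* [13]: every entry starts at the largest possible return and the agent acts greedily, so it leaves an action once that action disappoints. The difficulty is that the initial value is gradually forgotten. A few unlucky samples can then push a good action below a bad one, and the agent may never try it again.

Little is known about the efficiency of this algorithm. Koenig and Simmons [6] proved polynomial bounds for deterministic goal-directed tasks. For stochastic MDPs, Even-Dar and Mansour [4] proved convergence to a near-optimal policy in the limit. They inflate the initial values enough to outlast the learning phase, which is an exponential inflation in general. Polynomial guarantees were later obtained for other algorithms. Delayed Q-learning [12] batches samples, adds a bonus and accepts only decreasing updates. Szita and Lőrincz [14] put the initial optimism in a learned model. Jin et al. [5] add a confidence bonus and obtain $\sqrt K$ regret. Recently, Singh et al. [10] obtained regret close to $T^{9/10}$ over $T$ steps for bonus-free discounted Q-learning with randomized exploration. To our knowledge, it has remained open whether optimistic initialization alone makes Q-learning efficient in stochastic MDPs.

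We answer this question using an idea from online planning. Efroni, Ghavamzadeh and Mannor [2], building on [3], analyze Real Time Dynamic Programming (RTDP) [1], which is also greedy and optimistically initialized. They equate its optimality gap with the expected decrease of the sum of its stored values. This sum is bounded, so the regret is bounded. They also show that approximate optimism is enough, at an additive cost per episode. Their algorithms use a model and keep the values monotone, by clipping if necessary. Q-learning does neither, but we show that the same accounting applies to it.

In Section 4, we prove regret and PAC bounds for greedy Q-learning. In Section 5, we prove lower bounds that hold for every optimistic initial value and every step-size sequence. For two actions and $S\ge H$, the upper and lower regret bounds agree up to logarithms in $S$, $H$ and $K$. For constant step sizes they also agree in $A$. Section 6 treats discounted and goal-directed MDPs, and extends the guarantee of [6] to stochastic transitions.

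## 2 Preliminaries

**Finite Horizon MDPs.** There are $S$ nonterminal states and $A$ actions. Taking action $a$ in state $s$ at step $t\in[H]$ produces a reward $r\ge0$ and a next state $s'$, drawn from an unknown law that depends on $(t,s,a)$. The episode ends when $s'$ is the terminal state $\bot$, which always happens by step $H$. All value functions vanish at $\bot$.

We assume known ceilings $b_t\in[0,1]$ such that, almost surely,
$$r+b_{t+1}\mathbb 1\{s'\ne\bot\}\le b_t. \tag{1}$$
The return from step $t$ then lies in $[0,b_t]$. Two standard cases are rewards in $[0,1/H]$ at every step, with $b_t=(H-t+1)/H$, and a single reward in $[0,1]$ at termination, with $b_t=1$. We write $V^\pi_t$, $V^*_t$ and $Q^*_t$ for the usual value functions, and $\pi^*$ for a deterministic optimal policy.

**Regret and PAC.** Episode $k$ starts at a state $s_1^k$, which may depend arbitrarily on the past. It follows a policy $\pi_k$ and collects return $R_k$. Its *gap* is $V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)$. We denote by $\mathrm{Regret}(K)$ the sum of the first $K$ gaps, and by $N_\epsilon$ the number of episodes of an infinite run whose gap is at least $\epsilon$. The notation $\tilde O$ hides logarithmic factors. Throughout, $\epsilon,\delta\in(0,1/2]$.

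## 3 Greedy Q-Learning

Algorithm 1 is the standard update with greedy actions. We call $e=(t,s,a)$ an *entry* and write $V_t(s)=\max_aQ_t(s,a)$. Ties are broken by a fixed order. A superscript $k$ denotes the table after $k$ episodes, so $\pi_k$ is greedy with respect to $Q^{k-1}$.

> **Algorithm 1: Greedy Q-learning**
>
> **init:** $Q^0_t(s,a)=b_t$, and step sizes $\alpha_1,\alpha_2,\ldots\in(0,1]$
>
> **for** $k=1,2,\ldots$ and $t=1,2,\ldots$ until the episode ends:
> 1. Take $a\in\arg\max_{a'}Q_t(s,a')$ at the current state $s$, and observe $(r,s')$.
> 2. If this is the $n$-th visit to $(t,s,a)$, set $Q_t(s,a)\leftarrow(1-\alpha_n)Q_t(s,a)+\alpha_n\big(r+V_{t+1}(s')\big)$.

By (1), all entries and all targets $r+V_{t+1}(s')$ lie in $[0,1]$. After $n$ updates with targets $y_1,\ldots,y_n$, an entry equals
$$W_nQ^0(e)+\sum_{j\le n}w_j^ny_j,\qquad W_n=\prod_{i\le n}(1-\alpha_i),\quad w_j^n=\alpha_j\prod_{i=j+1}^n(1-\alpha_i). \tag{2}$$
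The weights in (2) sum to one.

RTDP replaces the sampled update by an exact backup, so its values never increase. Its analysis rests on the following result, which we also use. A *Decreasing Bounded Process* (DBP) is an adapted process $\{Y_k,\mathcal G_k\}_{k\ge0}$ with $Y_0=C_1$ and $C_2\le Y_k\le Y_{k-1}$ almost surely.

**Theorem 1 (Regret of a DBP [3]; see also [2, Theorem 1]).** *For a DBP, with probability at least $1-\delta$,*
$$\sum_{k\ge1}\big(Y_{k-1}-\mathbb E[Y_k\mid\mathcal G_{k-1}]\big)\le9(C_1-C_2)\ln(3/\delta).$$

## 4 Q-Learning without Bonuses

The regret bound follows from two lemmas. The first is the counterpart of the identity of [2], and holds on every sample path. Let $X_k=\sum_eQ^k(e)\in[0,SAH]$.

**Lemma 2 (Optimality Gap and Decrease of the Table).** *If $\alpha_n\equiv\alpha$, then $V_1^{k-1}(s_1^k)-R_k=(X_{k-1}-X_k)/\alpha$.*

*Proof.* Since the action is greedy, step $t$ lowers the sum of the entries by $\alpha\big(V_t^{k-1}(s_t)-r_t-V_{t+1}^{k-1}(s_{t+1})\big)$. These terms telescope over the episode. ∎

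The second lemma says that the table stays nearly optimistic after its initial value is forgotten. Let $\iota=\ln(3SHK/\delta)$.

**Lemma 3 (Approximate Optimism).** *If $\alpha_n\equiv\alpha$, then with probability at least $1-\delta/3$, for all $k\le K$ and all $s$,*
$$V_1^k(s)\ge V_1^*(s)-\sqrt{\alpha H\iota/2}.$$

The proof, in Appendix A, compares the table with a risk-averse value of $\pi^*$. It needs no lower bound on how often any entry is visited.

**Theorem 4 (Performance of Greedy Q-Learning).** *Algorithm 1 satisfies the following.*

1. *Let $\alpha_n\equiv\alpha$ and fix $K$. With probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le\frac{SAH}{\alpha}+K\sqrt{\alpha H\iota/2}+\sqrt{K\iota/2}.$$
*For $K\ge SAH$ and $\alpha=(SAH/K)^{2/3}(H\iota)^{-1/3}$, this gives $\mathrm{Regret}(K)\le3(SAH^2K^2\iota)^{1/3}$.*

2. *Let $\beta=\epsilon/(20H^3)$ and $\alpha_n=\beta^2/\ln\big(3SAH(n+\beta^{-2})/\delta\big)$. With probability at least $1-\delta$,*
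$$N_\epsilon=O\Big(\frac{SAH^7}{\epsilon^3}\ln^2\frac{SAH}{\epsilon\delta}\Big).$$

*Proof of claim 1.* At $s_1^k$, write
$$V_1^*-V_1^{\pi_k}=(V_1^*-V_1^{k-1})+(V_1^{k-1}-R_k)+(R_k-V_1^{\pi_k})$$
and sum over $k$. Lemma 3 bounds the first sum. By Lemma 2, the second equals $(X_0-X_K)/\alpha\le SAH/\alpha$. By the Azuma–Hoeffding inequality, the third exceeds $\sqrt{K\iota/2}$ with probability at most $e^{-\iota}\le\delta/3$. The tuned bound follows by substitution if $\iota\le K$, and is trivial otherwise. ∎

Claim 2 needs a further idea, because $X_k$ is not monotone and its fluctuations never stop. We couple $Q^k$ with a *shadow table*, updated toward the smallest exact backup seen so far. The shadow table is non-increasing, so Theorem 1 applies to it, and $Q^k$ stays close to it forever. Appendix B gives the proof.

**Remark 1 (Role of the Step Size).** The two main terms of claim 1 parallel the bound of [2] for approximate value updates. A step size $\alpha$ multiplies the cost of lowering the table by $1/\alpha$. In exchange, it reduces the noise in the table to order $\sqrt\alpha$.

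**Remark 2 (Related Arguments).** Charging errors to decreases of an optimistic table also underlies [11, 12], where monotonicity is enforced by the algorithm. Lee and Oh [7] use a bounded shortfall from optimism to analyze a model-based algorithm with bonuses.

## 5 Limits of Optimistic Initialization

One may hope to improve Theorem 4 with larger initial values or with other step sizes, such as $1/n$, $n^{-\omega}$ or $(H+1)/(H+n)$. We show that none of these changes the rates.

A *tuning* consists of a common initial value $B\ge1$ and an arbitrary sequence $\alpha_n\in(0,1]$. It may depend on $S,A,H,K$ and $\epsilon$. We consider two cases:

- **General tuning:** any tuning, with $A=2$. Set $M=S$.
- **Constant tuning:** $B=1$ and $\alpha_n\equiv\alpha$, with any $A\ge2$. Set $M=SA$.

Let $\ell=\min\{S,H\}$. An *instance* is an MDP whose only reward is paid at termination and lies in $[0,1]$, together with a rule for choosing initial states. Theorem 4 applies to all instances, with $b_t=1$.

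**Theorem 5 (Lower Bounds for Greedy Q-Learning).** *There are absolute constants $c,C>0$ such that the following holds in both cases.*

1. *If $K\ge CMH\ell$ and $H\ge C\ln^2K$, then on some instance, with probability at least $1/2$,*
$$\mathrm{Regret}(K)\ge c\,(MH\ell K^2/\ln K)^{1/3}.$$

2. *If $\epsilon\le c$ and $H\ge C\ln^2(H/\epsilon)$, then on some instance, with probability at least $1/2$,*
$$N_\epsilon\ge\frac{c\,MH\ell}{\epsilon^3\ln(H/\epsilon)}.$$

*Proof sketch.* Fix a number of visits $n$. Removing the optimism from a chain of length $H$ takes a total step size of order $H$. If the first $n$ step sizes do not supply this much, the agent enters a worthless chain $n$ times. If they do, there are many short stretches of visits over which an entry forgets its past. At the end of such a stretch the entry is noisy, and a good action can be abandoned permanently. Appendix C gives the full proof.

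**Remark 3 (Tightness).** For $S\ge H$, claim 1 matches Theorem 4 up to logarithms. So, with two actions, a constant step size is as good as any sequence. For $S=1$ there is no choice of initial state, and the rates $K^{2/3}$ and $\epsilon^{-3}$ are already unavoidable.

## 6 Q-Learning with a Single Table

We now consider time-independent MDPs. The agent keeps one table $Q(s,a)$, acts greedily, and updates toward $r+\gamma V(s')$ with a constant step size $\alpha$. In this section $T$ is a fixed number of steps and $\iota=\ln(3ST/\delta)$. Both proofs follow that of Theorem 4 and are given in Appendix D.

### 6.1 Discounted MDPs

Let rewards lie in $[0,1]$, let $H=1/(1-\gamma)$, and initialize $Q^0\equiv H$. The agent follows one trajectory without resets. We make no mixing or reachability assumption, and measure regret as in [8].

**Theorem 6 (Performance in Discounted MDPs).** *With probability at least $1-\delta$,*
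$$\sum_{t\le T}\big((1-\gamma)V^*(s_t)-r_t\big)\le\frac{2SAH}{\alpha}+2T\sqrt{\alpha H\iota}.$$
*For $T\ge SAH$ and $\alpha=(SAH/T)^{2/3}(H\iota)^{-1/3}$, the right side is $4(SAH^2T^2\iota)^{1/3}$.*

### 6.2 Goal-Directed MDPs

As in [6], let $\gamma=1$, let every step have reward $-1$ until $\bot$ is reached, and initialize $Q^0\equiv0$. Let $J^*(s)$ be the least expected time to reach $\bot$ from $s$, and assume $J^*(s)\le D$ for all $s$.

**Theorem 7 (Performance in Goal-Directed MDPs).** *Suppose $\mu:=D\sqrt{2\alpha\iota}\le1$. With probability at least $1-\delta$,*
$$(1-\alpha)T\le(1+\mu)\sum_kJ^*(s_1^k)+\frac{3SAD}{\alpha},$$
*where the sum is over the episodes begun in the first $T$ steps.*

In particular, take $\alpha=1/(2D^2\iota)$. If the first episode lasts $T$ steps, the inequality gives $T/2\le2D+6SAD^3\iota$. So, with high probability, the agent first reaches the goal within $\tilde O(SAD^3)$ steps.

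## 7 Discussion and Conclusions

**Initialization vs. Bonuses.** Table 1 compares the rates. With exact backups, optimistic initialization gives bounded regret. With sampled backups it remains efficient, but one step-size sequence must both remove the optimism and average the noise. A bonus separates these two tasks, and Theorem 5 quantifies what is lost without it.

| Algorithm | Additional ingredient | Regret | $N_\epsilon$ |
|---|---|---|---|
| RTDP [2, 3] | exact model | $1$ | $\epsilon^{-1}$ |
| Delayed Q-learning [12] | batching, bonus, monotone updates | – | $\epsilon^{-4}$ |
| Q-learning with UCB [5] | bonus | $K^{1/2}$ | – |
| Smoothed $\epsilon$-greedy [10] | random actions | about $T^{9/10}$ | – |
| Greedy Q-learning (this work) | none | $K^{2/3}$, tight | $\epsilon^{-3}$, tight |

*Table 1: Dependence on the length of the run and on the accuracy, omitting logarithms and other parameters. The results of [10, 12] concern discounted MDPs and use their own performance criteria.*

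**Conclusions.** Greedy Q-learning with optimistic initial values has sublinear regret and polynomial sample complexity, and we have determined both exponents. Some questions remain. We do not know the correct power of $H$ in the PAC bound, or the dependence on $A$ for non-constant step sizes. Our step sizes depend on the target $K$ or $\epsilon$. The lower bounds do not cover very short horizons, or step sizes that depend on more than the visit count.

## Appendix A: Approximate Optimism

We may draw in advance, for each entry, an i.i.d. sequence of outcomes $(r,s')$, and use the $j$-th outcome at the $j$-th visit. This does not change the law of the run. The next lemma covers all three settings. In the finite-horizon case its states are the pairs $(t,s)$.

**Lemma 8 (Barrier).** *Consider Q-learning with constant step size $\alpha$ and discount $\gamma\le1$ on $S'$ nonterminal states. Let $\lambda,\iota>0$ and $\kappa=\alpha\iota/\lambda$. Suppose a function $U$ with $U(\bot)=0$ and a deterministic policy $\pi$ satisfy, for every $s$,*
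$$\mathbb E\big[e^{-\lambda(r+\gamma U(s')-U(s)-\kappa)}\mid s,\pi(s)\big]\le1,\qquad Q^0(s,\pi(s))\ge U(s)+\kappa. \tag{3}$$
*Then, with probability at least $1-S'Te^{-\iota}$, we have $V\ge U$ as long as no entry has been updated more than $T$ times.*

*Proof.* Fix $s$ and let $(r_j,s_j')$ be the outcomes drawn for $(s,\pi(s))$. Put
$$Y_j=r_j+\gamma U(s_j')-U(s)-\kappa,\qquad Z_n=\sum_{j\le n}\alpha(1-\alpha)^{n-j}Y_j.$$
For $w\in[0,1]$, Jensen's inequality and (3) give $\mathbb Ee^{-\lambda wY_j}\le1$. By independence, $\mathbb Ee^{-\lambda Z_n/\alpha}\le1$. Hence $\Pr(Z_n<-\kappa)\le e^{-\lambda\kappa/\alpha}=e^{-\iota}$.

Assume $Z_n\ge-\kappa$ for all $s$ and all $n\le T$, and use induction over the updates. Initially $V\ge U$. If $V\ge U$ has held so far, then by (2) the entry $(s,\pi(s))$, after its $n$-th update, is at least $U(s)+\kappa+Z_n\ge U(s)$. Since $V(s)\ge Q(s,\pi(s))$, the inequality persists. ∎

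*Proof of Lemma 3.* Let $R$ be the return of $\pi^*$ from $(t,s)$, and define $G_t(s)=-\lambda^{-1}\ln\mathbb Ee^{-\lambda R}$. Since $R\in[0,b_t]$, Hoeffding's lemma gives $V_t^*-\lambda/8\le G_t\le b_t$. By the Markov property,
$$\mathbb E\big[e^{-\lambda(r+G_{t+1}(s')-G_t(s))}\mid t,s,\pi_t^*(s)\big]=1.$$

Set $U(t,s)=G_t(s)-(H-t+1)\kappa$. Then
$$r+U(t+1,s')-U(t,s)-\kappa\ge r+G_{t+1}(s')-G_t(s),$$
whether or not $s'$ is terminal. Also $U(t,s)+\kappa\le b_t$, so (3) holds. Lemma 8, with $S'=SH$ and $T=K$, gives $V_1^k\ge V_1^*-\lambda/8-H\alpha\iota/\lambda$. Take $\lambda=\sqrt{8H\alpha\iota}$. ∎

## Appendix B: The PAC Bound

We prove claim 2 of Theorem 4. For $e=(t,s,a)$, define the exact backup and its running minimum by
$$m^k(e)=\mathbb E_{(r,s')\sim e}\big[r+V_{t+1}^k(s')\big],\qquad\underline m^k(e)=\min_{i\le k}m^i(e).$$

**The noise is uniformly small.** If the $j$-th visit to $e$ occurs in episode $k$, let $\xi_j=y_j-m^{k-1}(e)$. If there is no $j$-th visit, let $\xi_j=0$. These are martingale differences, each with conditional range of length at most one.

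The step sizes satisfy $1/\alpha_{j+1}-1/\alpha_j\le1$, that is, $\alpha_j(1-\alpha_{j+1})\le\alpha_{j+1}$. Hence $w_j^n\le\alpha_n$ and $\sum_j(w_j^n)^2\le\alpha_n$. By the Azuma–Hoeffding inequality,
$$\Pr\Big(\Big|\sum_{j\le n}w_j^n\xi_j\Big|>\beta\Big)\le2e^{-2\beta^2/\alpha_n}=2\Big(\frac{\delta}{3SAH(n+\beta^{-2})}\Big)^2.$$
The sum over all $e$ and $n$ is less than $\delta/2$. Let $\mathcal E$ be the event that none of these deviations occurs.

**The shadow table.** Let $\bar Q^0=Q^0$. Whenever $e$ is visited in episode $k$, update $\bar Q(e)$ with the same step size as $Q(e)$, but with target $\underline m^{k-1}(e)$. By (1), $\bar Q^0\ge\underline m^0$. Since $\underline m^k$ is non-increasing, induction shows that $\bar Q^k\ge\underline m^k\ge0$ and that $\bar Q^k$ is non-increasing.

**Lemma 9 (Approximate Monotonicity).** *Let $\eta=2H\beta$. On $\mathcal E$, for all entries and all $i\le k$:*

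- *(a) $Q^k\le Q^i+\eta$;*
- *(b) $Q^k-m^k\le\bar Q^k-\underline m^k+\eta$;*
- *(c) $Q^k\ge Q^*-\eta$ and $m^k\ge Q^*-\eta$.*

*Proof.* We show by backward induction that $m^k-\underline m^k\le\rho_t:=2(H-t)\beta$ at step $t$, for all $k$. At $t=H$, the backup does not depend on $k$. If the claim holds at step $t$, then (2) gives
$$-\beta\le Q_t^k-\bar Q_t^k\le\rho_t+\beta. \tag{4}$$
As $\bar Q$ is non-increasing, $Q_t^k\le Q_t^i+\rho_t+2\beta$ for $i\le k$. The same inequality then holds for $V_t$, and hence for the backups at step $t-1$. This completes the induction and proves (a). Part (b) follows from (4) and $m^k\ge\underline m^k$.

For (c), suppose $V_{t+1}^k\ge V_{t+1}^*-(H-t)\beta$ for all $k$. Then $m^k\ge Q^*-(H-t)\beta$ at step $t$. Since $Q^0\ge Q^*$, equation (2) gives $Q_t^k\ge Q_t^*-(H-t+1)\beta$. Backward induction finishes the proof. ∎

**Applying the DBP bound.** Let $n_\star$ be the least positive integer for which
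$$\Gamma:=9SAH\ln(6H/\delta)/\alpha_{n_\star}\le\eta\,n_\star.$$
Since $1/\alpha_n$ grows logarithmically, $n_\star$ is polynomial in $S,A,H,1/\epsilon$ and $\ln(1/\delta)$.

Call an entry *young* in episode $k$ if it was updated fewer than $n_\star$ times before that episode, and *old* otherwise. Let $d^k(e)=(\bar Q^{k-1}-\underline m^{k-1})(e)$ for young $e$, and $d^k(e)=0$ for old $e$. Let $g^k(e)$ be the expected sum of $d^k$ along a trajectory that begins with $e$ and then follows $\pi_k$. Write $e_t^k$ for the entry visited at step $t$ of episode $k$. Terms for steps that are not reached are zero.

A visit to $e$ lowers $\bar Q(e)$ by at least $\alpha_{n_\star}d^k(e)$. Therefore, for each $t$,
$$Y_k=\frac{SAH}{\alpha_{n_\star}}-\sum_{i\le k}\sum_{\tau\ge t}d^i(e_\tau^i)$$
is a nonnegative DBP. Here $\mathcal G_k$ is the history up to the choice of $e_t^{k+1}$, or up to the end of episode $k+1$ if it ends earlier. The conditional expected decrease at round $k$ is $g^k(e_t^k)$. By Theorem 1 and a union bound, with probability at least $1-\delta/2$,
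$$\sum_kg^k(e_t^k)\le\Gamma\quad\text{for every }t. \tag{5}$$
From now on, assume $\mathcal E$ and (5).

**Old entries are accurate.** We claim that, for every $k$ and every entry $e$ of step $t$,
$$(Q^{k-1}-Q^*)(e)\le g^k(e)\,\mathbb 1\{e\text{ is young}\}+3(H-t+1)\eta. \tag{6}$$
We use backward induction on $t$. Let $e$ be young, and let $e'$ be the greedy entry at its random successor, with zero contribution if the successor is terminal. By Lemma 9(b) and the induction hypothesis,
$$(Q^{k-1}-Q^*)(e)\le d^k(e)+\eta+\mathbb E\,(Q^{k-1}-Q^*)(e')\le g^k(e)+(3(H-t)+1)\eta. \tag{7}$$

Now let $e$ be old. By (5), one of its first $n_\star$ visits, in some episode $i<k$, had $g^i(e)\le\Gamma/n_\star\le\eta$. The entry was young then, so (7) gives $(Q^{i-1}-Q^*)(e)\le(3(H-t)+2)\eta$. Lemma 9(a) now yields (6).

**Conclusion.** For old entries, (6) and Lemma 9(c) give $Q^{k-1}-m^{k-1}\le4H\eta$. For young entries, Lemma 9(b) gives $Q^{k-1}-m^{k-1}\le d^k+\eta$. Telescoping along a trajectory of $\pi_k$, with the table held fixed,
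$$V_1^{k-1}(s_1^k)-V_1^{\pi_k}(s_1^k)=\mathbb E^{\pi_k}\sum_t(Q^{k-1}-m^{k-1})(e_t)\le g^k(e_1^k)+4H^2\eta.$$
By Lemma 9(c), the gap of episode $k$ is at most $g^k(e_1^k)+5H^2\eta=g^k(e_1^k)+\epsilon/2$. Hence (5) gives $N_\epsilon\le2\Gamma/\epsilon$, which is the stated bound. ∎

## Appendix C: The Lower Bounds

Fix an integer $n$ and a number $L\ge1$ such that
$$H\ell/L\le n\le e^L,\qquad H\ge C_0L^2, \tag{8}$$
where $C_0$ is a sufficiently large absolute constant. Let $j_0=\min\{j:BW_j<1\}$, and let $\Lambda=\sum_{j=j_0}^n\alpha_j$. The sum is zero if $j_0>n$ or if $j_0$ does not exist. Call the tuning *slow* if $\Lambda\le H/8$, and *fast* otherwise. All rewards not specified below are zero.

### C.1 Slow Tunings

The MDP $\mathrm{Trap}(q)$ has one state.

- At step 1, every action continues with probability $q$ and terminates otherwise.
- At step 2, action 1 terminates with reward $1/2$. Every other action continues, and we say that it *enters the trap*.
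- At steps $3,\ldots,H-1$, for a general tuning, action 1 terminates and action 2 continues. For a constant tuning, all actions continue.

A policy that enters the trap has gap $q/2$. Let $n'=Mn/S$, which is $n$ for a general tuning and $An$ for a constant one.

**Lemma 10.** *For a slow tuning, at least $n'$ of the first $2n'$ episodes that reach step 2 enter the trap.*

*Proof.* We first show that, while the trap has been entered at most $n'$ times,
$$1-V_3\le\frac{\Lambda^{H-2}}{(H-2)!}\le\Big(\frac{e\Lambda}{H-2}\Big)^{H-2}<\frac12. \tag{9}$$

*General tuning.* Let $x_t(j)$ be the entry of action 2 at step $t\ge3$ after $j$ updates. Let $E_r(j)$ be the elementary symmetric polynomial of degree $r$ in $\alpha_{j_0},\ldots,\alpha_j$, with $E_0=1$. We claim that $x_t(j)\ge1-E_{H-t+1}(j)$, and use backward induction on $t$ and forward induction on $j$.

For $j<j_0$, the claim holds because $x_t(j)\ge BW_j\ge1$. At the $j$-th update at step $t$, the entries at step $t+1$ have had at most $j-1$ updates. So the target is at least $1-E_{H-t}(j-1)$, and this is also true for $t=H$. The claim follows from
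$$E_r(j)=E_r(j-1)+\alpha_jE_{r-1}(j-1).$$
Finally, $E_r(n)\le\Lambda^r/r!$, which gives (9).

*Constant tuning.* Here $\Lambda=\alpha n$. Let $\Psi_t(k)$ be the average over $a$ of $1-Q_t(a)$ after $k$ episodes have entered the trap, and let $\Psi_{H+1}=1$. Since $1-V_{t+1}\le\Psi_{t+1}$,
$$\Psi_t(k)\le\Psi_t(k-1)+\frac\alpha A\Psi_{t+1}(k-1).$$
Thus $\Psi_3(k)\le\binom k{H-2}(\alpha/A)^{H-2}$, which gives (9) for $k\le An$.

Now consider step 2. After $i$ updates, the entry of action 1 equals $\frac12+W_i(B-\frac12)$. By (9), after $j$ updates the entry of action 2 is at least $\frac12+W_j(B-\frac12)$, with strict inequality if $j\ge1$. So action 1 is not greedy when $i>j$. Until the trap has been entered $n'$ times, action 1 is therefore taken at most once more than action 2. The lemma follows. ∎

### C.2 Fast Tunings

**Lemma 11.** *Let $1/p\ge2$ be an integer and let $m\ge1/p$. Take at most $m$ nonnegative weights $w_j$ with sum at least $1/2$, and i.i.d. Bernoulli$(p)$ variables $\chi_j$. With $c_0=1/1604$,*
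$$\Pr\Big(\sum_jw_j(\chi_j-p)\le-c_0\sqrt{p/m}\Big)\ge c_0.$$

*Proof.* Let $I$ index the $1/p$ largest weights, padding with zeros if necessary, and put $u=p\sum_{j\in I}w_j$. With probability $(1-p)^{1/p}\ge1/4$, the terms in $I$ sum to $-u$.

The remaining weights are at most $u$. Their part $Z$ of the sum is independent of the terms in $I$, and has variance $\sigma^2\ge\frac p{2m}(\sum_{j\notin I}w_j)^2$. Since $p\ge\sqrt{p/m}$, we have $u+\sigma\ge\frac12\sqrt{p/(2m)}$.

Suppose $\sigma\ge10u$. The Berry–Esseen theorem [9] bounds the Kolmogorov distance from $Z/\sigma$ to the standard normal by the sum of the third absolute moments divided by $\sigma^3$. This is at most $u/\sigma\le0.1$, so $\Pr(Z\le-\sigma)\ge0.15-0.1=1/20$. If instead $\sigma<10u$, Cantelli's inequality gives $\Pr(Z\le u/2)\ge1/401$. In both cases the whole sum is at most $-(u+\sigma)/22$ with probability at least $c_0$. ∎

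**Lemma 12.** *For a fast tuning, there is an instance with $\ell$ states on which, with probability at least $1/2$, all but $A\ell n$ episodes have gap at least $c_1\sqrt{H\ell/(nL)}$. Here $c_1\in(0,1]$ is an absolute constant.*

*Proof.* **Windows.** Let $\nu=\lfloor H/(100L)\rfloor$, $m=n/\nu$ and $\eta=e^{-L}$. The step sizes with indices in $(j_0,n]$ sum to more than $H/8-1$. So this range contains $2\nu$ disjoint intervals, each with step-size sum in $[L,L+1)$. At least $\nu$ of them have length at most $m$, and we call these *windows*. Over a window, an entry keeps a weight of at most $\eta$ on its previous value. Also, $BW_n\le\eta$.

**The MDP.** Let $p=1/(2\ell)$ and $\Delta=\frac{c_0}4\sqrt{p/m}$. By (8), $m\ge1/p$. Hence $c_0\nu/(4n)\le\Delta\le p$. As $\eta\le1/n$, we have $3\eta<\Delta$ when $C_0$ is large. Define
$$v_0=0,\qquad v_i=p+(1-p)v_{i-1}-\Delta\in[0,1/2]\quad(i\in[\ell]).$$
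The states are $1,\ldots,\ell$, and state $0$ stands for $\bot$. In state $i$, all actions stay in place until step $H-i+1$. At that step:

- action 1, called *risky*, terminates with reward $1$ with probability $p$, and otherwise moves to state $i-1$;
- every other action, called *safe*, terminates with reward $v_i$.

Below, the entries of state $i$ are those at this step. Safe entries are always at least $v_i$. So once the risky entry falls below $v_i$, the risky action is never taken again.

**Initial states.** Call state $i$ *settled* if its greedy action is safe and has value at most $v_i+\eta$. Start each episode at the smallest unsettled state, or at $\ell$ if all states are settled. Then the risky action at $i$ is taken only when $i=1$ or state $i-1$ is settled.

**The risky actions are abandoned.** Let $\chi_j$ indicate that the $j$-th outcome drawn for the risky action at $i$ has reward one. The $j$-th target of this entry is at most one, and is also at most
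$$\chi_j+(1-\chi_j)v_{i-1}+\eta=v_i+\Delta+\eta+(1-v_{i-1})(\chi_j-p).$$
By (2), the entry is at most $2$ once it has had $j_0$ updates. If it is updated through the end of a window, it is then at most
$$v_i+\Delta+3\eta+(1-v_{i-1})\sum_jw_j(\chi_j-p).$$
The sum is over the window, and its deterministic weights total between $1-\eta\ge1/2$ and $1$.

By Lemma 11, this sum is at most $-4\Delta$ with probability at least $c_0$. In that case the last display is below $v_i$. These events concern disjoint sets of outcomes drawn in advance, so they are independent. With probability at least $1-\ell(1-c_0)^\nu$, every risky action is therefore taken at most $n$ times. This probability is at least $1/2$, since $\ell\le n\le e^L$ and $\nu\ge C_0L/200$.

**The gap.** An episode that starts at an unsettled state $i$ takes either the risky action or a safe action whose entry exceeds $v_i+\eta$. Since $BW_n\le\eta$, the latter happens at most $n$ times for each safe action. So at most $A\ell n$ episodes start at unsettled states.

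Every other episode starts at $\ell$ and has value $v_\ell$. The policy that always takes the risky action has value $v_\ell+\Delta\sum_{i=0}^{\ell-1}(1-p)^i\ge v_\ell+\ell\Delta/2$. The gap is thus at least
$$\frac{\ell\Delta}2=\frac{c_0}8\sqrt{\frac{\ell\nu}{2n}}\ge c_1\sqrt{\frac{H\ell}{nL}}.\qquad∎$$

### C.3 Proof of Theorem 5

For a slow tuning, use $S$ disjoint copies of $\mathrm{Trap}(q)$ and cycle through their initial states. For a fast tuning, use Lemma 12, adding unused states if $\ell<S$.

*Claim 1.* Take $L=\ln K$ and $n=\lceil(K/M)^{2/3}(H\ell/L)^{1/3}\rceil$. For large $C$, (8) holds and $K\ge4Mn$.

If the tuning is slow, Lemma 10 with $q=1$ gives regret at least $Mn/2$. If it is fast, then $A\ell n\le2Mn\le K/2$, and Lemma 12 gives regret at least $\frac K2c_1\sqrt{H\ell/(nL)}$ with probability at least $1/2$. Both quantities are at least $c(MH\ell K^2/L)^{1/3}$.

*Claim 2.* Take $L=2\ln(H/\epsilon)$ and $n=\lfloor c_1^2H\ell/(L\epsilon^2)\rfloor$. For $\epsilon\le c_1/2$ and large $C$, (8) holds. If the tuning is fast, Lemma 12 gives $N_\epsilon=\infty$ with probability at least $1/2$.

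If it is slow, take $q=2\epsilon$. By Lemma 10, the traps are almost surely entered at least $Mn$ times in total. Only episodes with gap $\epsilon$ can enter a trap, and each does so with conditional probability $2\epsilon$. By Markov's inequality, the first $\lfloor Mn/(4\epsilon)\rfloor$ such episodes enter $Mn$ times with probability at most $1/2$. Hence $N_\epsilon\ge Mn/(4\epsilon)$ with probability at least $1/2$. ∎

## Appendix D: Q-Learning with a Single Table

Here $V^t$ and $X_t$ denote the values and the sum of the entries after $t$ steps, and $s_t'$ is the successor observed at step $t$. As in Lemma 2,
$$\sum_{t\le T}\big(V^{t-1}(s_t)-r_t-\gamma V^{t-1}(s_t')\big)=(X_0-X_T)/\alpha. \tag{10}$$
Step $t$ changes the value of $s_t'$ only if $s_t'=s_t$. In that case the updated entry changes by $\alpha\big(r_t-(1-\gamma)V^{t-1}(s_t)\big)$, which has magnitude at most $\alpha$ in both settings. Therefore
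$$V^{t-1}(s_t')\le V^t(s_t')+\alpha. \tag{11}$$

*Proof of Theorem 6.* All entries lie in $[0,H]$. By (10), (11) and a shift of the index,
$$\sum_{t\le T}\big((1-\gamma)V^{t-1}(s_t)-r_t\big)\le SAH/\alpha+H+\alpha T. \tag{12}$$

For $v\in[0,H]$, define
$$f(v)=-\lambda^{-1}\ln\big(1-(1-e^{-\lambda H})v/H\big).$$
This function is convex, and $e^{-\lambda f}$ is affine. Apply Jensen's inequality and Hoeffding's lemma to a variable on $\{0,H\}$ with mean $v$. They give $v-\lambda H^2/8\le f(v)\le v$.

Under $\pi^*$, the variable $y=r+\gamma V^*(s')$ has mean $V^*(s)$, so $\mathbb Ee^{-\lambda f(y)}=e^{-\lambda f(V^*(s))}$. By convexity,
$$f(y)\le(1-\gamma)f(Hr)+\gamma f(V^*(s'))\le r+\gamma f(V^*(s')).$$
Hence $U=f(V^*)-H\kappa$ satisfies (3). With $\lambda=\sqrt{8\alpha\iota/H}$, Lemma 8 gives $V^t\ge V^*-\sqrt{\alpha H^3\iota/2}$ for all $t\le T$. Substitute this in (12), and use $H\le SAH/\alpha$ and $\alpha\le\sqrt{\alpha H\iota}$. ∎

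*Proof of Theorem 7.* Let $U=-(1+\mu)J^*$ and $\lambda=\mu/D^2$, so that $\kappa=\mu/2$. Under the optimal policy, $r+U(s')-U(s)$ has mean $\mu$ and range of length at most $2D$. By Hoeffding's lemma, the expectation in (3) is at most $\exp(-\lambda\mu/2+\lambda^2D^2/2)=1$. Also $U+\kappa\le0$ on nonterminal states, because $J^*\ge1$ there.

By Lemma 8, with probability at least $1-\delta$, we have $V^t\ge-(1+\mu)J^*$ for all $t\le T$. All targets, and hence all entries, then lie in $[-3D,0]$. By (10) and (11),
$$(1-\alpha)T+\sum_{t\le T}\big(V^{t-1}(s_t)-V^t(s_t')\big)\le3SAD/\alpha.$$
The sum telescopes within each episode. Since values are nonpositive, episode $k$ contributes at least $-(1+\mu)J^*(s_1^k)$, whether or not it has finished. ∎
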